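# Extended Well-Posedness for Quasivariational Inequalities and Polyhedral Points of the Domain

Claude

*Autonomous unpublished manuscript*

**AMS Subject Classification:** 49J40, 49K40, 47H05, 52A20.

**Key words:** Quasivariational inequalities, extended well-posedness, hemicontinuity, polyhedral points.

**Abstract:** We study parametric quasivariational inequalities defined by sublinear, hemicontinuous, submonotone bifunctions on a closed convex subset $K$ of a Banach space. We obtain metric characterizations of extended well-posedness under a regularity condition on the constraint map that does not require interior points. Under an additional compactness condition, extended well-posedness is equivalent to unique solvability. For $K\subseteq\mathbb R^N$, we prove that this equivalence holds for all such bifunctions and all closed, lower semicontinuous, nonempty convex-valued constraint maps with bounded range if and only if $K$ is polyhedral at each of its non-extreme points. This determines the exact domains on which a criterion of Zhang, He and Gao is valid. They include all polyhedra, strictly convex bodies and closed convex planar sets, but not the circular cylinder.

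## 1. Introduction

A variational problem is well-posed when it has one solution and its approximate solutions converge to that solution. The notion goes back to Tykhonov [16]. Furi and Vignoli [6] described it through the size of the sets of approximate solutions, and Zolezzi [18] allowed the data to be perturbed. Lucchetti and Patrone [12] carried it over to variational inequalities, Lignola [10] to quasivariational inequalities, and Fang and Hu [5] to inequalities defined by bifunctions. Further variants appear in [2, 8, 14].

Zhang, He and Gao [17] considered parametric quasivariational inequalities with a monotone hemicontinuous bifunction $h$ and a constraint map $S:K\to2^K$. Their Theorems 3.1 and 3.2 characterize extended well-posedness by the diameters of the approximate solution sets. There the space is reflexive, and $\bigcap_{n\ge m}S(u_n)$ must have interior points for some $m$ whenever $\{u_n\}$ converges. Their Theorem 5.1 asserts that for compact convex $K\subseteq\mathbb R^N$, with no interior condition, extended well-posedness is equivalent to unique solvability.

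The main step in such results is to show that a limit of approximate solutions is a solution. To our knowledge, the existing arguments for moving constraints use interior points of the constraint sets, or a boundedness or joint continuity assumption on the operator; for this stability question see also [1, 11]. In this paper we show that, without these assumptions, the deciding factor is the geometry of $K$.

* In any Banach space, we replace the interior condition by a weaker regularity condition on $S$ (Theorems 3.2, 4.1 and 5.1). For lower semicontinuous $S$, it suffices that at each fixed point the value of $S$ is a singleton or contains one point at which $K$ is polyhedral. Reflexivity and subcontinuity are removed, monotonicity is relaxed to a local inequality, and $S$ may depend on the parameter.
* In $\mathbb R^N$, this condition on the value of $S$ is sharp. For every domain $K$ and every compact convex value violating it, both criteria fail for some strongly monotone hemicontinuous operator and suitable Lipschitz constraint maps (Theorem 5.2). In particular, [17, Theorem 5.1] is false as stated.
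* For closed, lower semicontinuous constraint maps with bounded range, we find all closed convex sets $K\subseteq\mathbb R^N$ on which the criteria always hold (Theorem 5.3).

Necessity is proved only in finite dimensions. We take $h$ sublinear in its last variable, and hemicontinuous in the direction that occurs in the inequality. For inequalities defined by operators this adds nothing to the assumptions of [17]. For general bifunctions, Examples 3.1 and 3.2 show that [17, Theorem 3.2] fails without these adjustments.

We use Minty's linearization [13] and the idea, due to Gale, Klee and Rockafellar [7], that polyhedrality forces upper semicontinuity of convex functions. Ernst proved the converse of their theorem [3] and studied its Banach space version [4]. Those results concern all points of the domain, whereas extreme points turn out to be exempt in our problem.

## 2. Preliminaries

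Let $E$ be a real Banach space, $K\subseteq E$ a nonempty closed convex set, and $(P,\rho)$ a metric space. All topological notions refer to the norm, and $B(x,r)$ is a closed ball. The map $S:P\times K\to2^K$ is always assumed to have nonempty convex values and a closed graph. Given $h:P\times K\times E\to\mathbb R\cup\{+\infty\}$, we seek $u\in K$ with

$$(\mathrm{QVI})_p\qquad u\in S(p,u),\qquad h(p,u,u-v)\le0\quad\forall v\in S(p,u).$$

The solution set is denoted by $T(p)$. The following are standing assumptions.

* **(H1)** Each $h(p,x,\cdot)$ is sublinear and $h(p,x,0)=0$.
* **(H2)** Each $h(\cdot,x,\cdot)$ is lower semicontinuous.
* **(H3)** $h(p,u,u-v)\le\limsup_{t\downarrow0}h(p,u+t(v-u),u-v)$ for all $p\in P$ and $u,v\in K$.
* **(H4)** For each $(p,u)$ and $\eta>0$ there is $r>0$ such that, whenever $\rho(q,p)\le r$ and $x,y\in K\cap B(u,r)$,
$$h(q,x,y-x)+h(q,y,x-y)\le\eta\|x-y\|.$$

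We call $h$ *monotone* if the left side in (H4) is always nonpositive. Condition (H4) is a form of Spingarn's strict submonotonicity [15]. It also covers the sum of a monotone bifunction and $\langle F(p,x),\cdot\rangle$, for any continuous $F:P\times K\to E^*$.

**Definition 2.1** (cf. [17]). *A sequence $\{u_n\}\subseteq K$ is approximating for $(\mathrm{QVI})_p$ if there are $p_n\to p$ and $\varepsilon_n\to0$ such that*
$$d(u_n,S(p_n,u_n))\le\varepsilon_n,\qquad h(p_n,u_n,u_n-v)\le\varepsilon_n\quad\forall v\in S(p_n,u_n).$$
*The problem is extended well-posed at $p$ if $T(p)$ is a singleton to which all approximating sequences converge. It is extended well-posed at $p$ in the generalized sense if $T(p)\neq\emptyset$ and each approximating sequence has a cluster point in $T(p)$.*

The definitions in [17] require these properties at every $p$.

For convex $W\subseteq K$, let $\operatorname{core}_KW$ be the set of $w\in W$ such that, for each $y\in K$, one has $w+t(y-w)\in W$ for some $t\in(0,1]$.

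**Definition 2.2.** *Let $u\in S(p,u)$. We call $S$ regular at $(p,u)$ if either $S(p,u)=\{u\}$, or every closed convex $W\subseteq K$ with $S(p,u)\cap\operatorname{core}_KW\ne\emptyset$ meets $S(q,x)$ for all $(q,x)$ near $(p,u)$. We call $S$ regular at $p$ if this holds at every fixed point $u$ of $S(p,\cdot)$.*

**Definition 2.3.** *A point $z$ of a convex set $G$ is a polyhedral point of $G$ if*
$$\operatorname{cone}(G-z)=M+\operatorname{cone}\{\xi_1,\dots,\xi_k\}$$
*for a closed subspace $M$ and finitely many vectors $\xi_i$.*

No closure is taken in this definition. Interior points are polyhedral. In $\mathbb R^N$, the condition says that $\operatorname{cone}(G-z)$ is finitely generated. Part (ii) of the next lemma is a version of the Gale–Klee–Rockafellar principle [7, 4].

**Lemma 2.4.** *Let $z$ be a polyhedral point of a convex set $G$.*

*(i) The point $z+t(y-z)$ is polyhedral for all $y\in G$ and $0\le t<1$.*

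*(ii) Let $W$ be closed and convex with $z\in W$. If for each $y\in G$ there is $t>0$ with $z+t(y-z)\in W$, then $G\cap B(z,r)\subseteq W$ for some $r>0$.*

*Proof.* We may take $z=0$.

(i) Let $0<t<1$. The convex cone $\operatorname{cone}(G-ty)$ contains $\pm y$, and therefore equals $\operatorname{cone}G+\mathbb Ry$.

(ii) The set $W$ absorbs each vector of $\operatorname{cone}G$. By Baire's theorem, $W\cap(-W)\cap M$ contains $M\cap B(0,r_0)$ for some $r_0>0$. After rescaling, all $\xi_i$ lie in $W$.

By Carathéodory's theorem in $E/M$, each $x\in G$ can be written as $x=m+\sum_{i\in I}\lambda_i\xi_i$. Here $m\in M$, $\lambda_i\ge0$, and the $\xi_i$, $i\in I$, are linearly independent modulo $M$. There are finitely many choices of $I$, so
$$\|m\|/r_0+\sum_{i\in I}\lambda_i\le c\|x\|$$
with $c>0$ independent of $x$. If $\|x\|\le1/c$, then $x$ is a convex combination of points of $W$. ∎

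**Lemma 2.5.** *Let $u\in S(p,u)$. Each of the following implies that $S$ is regular at $(p,u)$:*

*(i) $S(p,u)\subseteq S(q,x)$ for all $(q,x)$ near $(p,u)$;*

*(ii) $S$ is lower semicontinuous at $(p,u)$, and $S(p,u)$ contains a polyhedral point of a convex set $G\subseteq K$ that contains $S(q,x)$ for all $(q,x)$ near $(p,u)$ (for instance $G=K$);*

*(iii) $S$ is lower semicontinuous at $(p,u)$, and every non-extreme point of $K$ is polyhedral.*

*Proof.* Case (i) is immediate. Case (iii) follows from (ii), since a convex set with two points contains a non-extreme point of $K$.

For (ii), let $z\in S(p,u)$ be polyhedral for $G$. Let $W\subseteq K$ be closed and convex, and let $v\in S(p,u)\cap\operatorname{core}_KW$. Choose $\tau\in(0,1]$ with $v'=v+\tau(z-v)\in W$, and put $w=(v+v')/2$. Then $w\in S(p,u)$, and $w$ is polyhedral for $G$ by Lemma 2.4(i). For $y\in K$,
$$w+t(y-w)=\frac{1-t}{2}\,v'+\frac{1+t}{2}\Big(v+\frac{2t}{1+t}(y-v)\Big),$$
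and this lies in $W$ for small $t>0$. Lemma 2.4(ii) gives $r>0$ with $G\cap B(w,r)\subseteq W$. By lower semicontinuity, $S(q,x)$ meets $G\cap B(w,r)$ for $(q,x)$ near $(p,u)$. ∎

The next lemma is needed for the converse results. Its proof uses convex sets with convex complement, whose structure is known [9].

**Lemma 2.6.** *Let $\Gamma\subseteq\mathbb R^N$ be a convex cone that is not finitely generated, and let $L\subseteq\Gamma$ be a linear subspace. There are finitely generated cones $L\subseteq H_0\subseteq H_1\subseteq\cdots$ and points $y_j\in\Gamma$ such that*
$$\Gamma\subseteq\bigcup_jH_j,\qquad [y_j,y_{j+1}]\cap H_j=\emptyset\quad(j\ge0).$$

*Proof.* First, a convex subset $H$ of a finite-dimensional affine space with convex complement is the convex hull of a countable set. This is clear if $H$ is empty or the whole space. Otherwise a hyperplane $Z$ separates $H$ from its complement, and $H$ is the union of an open half-space and $H\cap Z$. The half-space is the convex hull of its rational points, and induction on the dimension applies to $H\cap Z$.

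For each finite $F\subseteq\Gamma$, the set $\operatorname{cone}F$ is closed and differs from $\Gamma$. Choose a linear functional $g_F$ that is nonpositive on $F$ and positive somewhere on $\Gamma$. Let $\mathcal U$ be an ultrafilter on the family of these sets $F$ that contains $\{F:x\in F\}$ for every $x\in\Gamma$. Put
$$H=\{x\in\mathbb R^N:\{F:g_F(x)\le0\}\in\mathcal U\}.$$
Then $\Gamma\subseteq H$, and both $H$ and its complement are convex. Hence $H=\operatorname{conv}\{w_1,w_2,\dots\}$ for some sequence $\{w_i\}$.

Let $Q_m=L+\operatorname{cone}\{w_1,\dots,w_m\}$. These cones increase and cover $\Gamma$. Each is generated by finitely many points of $H$, so some $g_F$ is nonpositive on it. Thus $\Gamma\setminus Q_m\ne\emptyset$.

Since $Q_m$ is a finite intersection of closed half-spaces, $\Gamma\setminus Q_m$ is a finite union of convex sets. It therefore has finitely many polygonally connected components. By König's lemma there are components $V_m$ of $\Gamma\setminus Q_m$ with $V_{m+1}\subseteq V_m$.

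Choose $z_m\in V_m$, and join $z_m$ to $z_{m+1}$ by a polygonal path in $V_m$ with at least one, possibly degenerate, edge. List the successive vertices of these paths as $y_0,y_1,\dots$. Set $H_j=Q_m$ when $[y_j,y_{j+1}]$ is an edge of the $m$-th path. ∎

## 3. Characterizations of Extended Well-Posedness

Fix $p\in P$. For $\delta,\varepsilon>0$, define
$$T(\delta,\varepsilon)=\bigcup_{\rho(q,p)\le\delta}\{u\in K:\ d(u,S(q,u))\le\varepsilon,\ \ h(q,u,u-v)\le\varepsilon\ \ \forall v\in S(q,u)\}.$$
These sets contain $T(p)$, and each of them contains a tail of every approximating sequence. Conversely, if $u_n\in T(\delta_n,\varepsilon_n)$ and $(\delta_n,\varepsilon_n)\to(0,0)$, then $\{u_n\}$ is approximating.

**Lemma 3.1.** *Let an approximating sequence $\{u_n\}$ for $(\mathrm{QVI})_p$ converge to $u$. Then $u\in S(p,u)$. If $S$ is regular at $(p,u)$, then $u\in T(p)$.*

*Proof.* Take $p_n,\varepsilon_n$ as in Definition 2.1. There are points of $S(p_n,u_n)$ converging to $u$, so $u\in S(p,u)$ because the graph is closed. If $S(p,u)=\{u\}$, then $u\in T(p)$ by (H1).

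Otherwise fix $v\in S(p,u)\setminus\{u\}$ and $\eta>0$, and take $r$ from (H4). Let $w=u+t(v-u)$, where $0<t<1$ and $\|w-u\|<r$. Note that $w\in S(p,u)$. We claim that
$$h(p,w,u-w)\le\eta\|w-u\|.\tag{3.1}$$

The functions $g_n(y)=h(p_n,u_n,y-u_n)$ are convex and lower semicontinuous. By (H4), there is $n_0$ such that
$$g_n(y)\le\eta\|y-u_n\|-h(p_n,y,u_n-y)<\infty\qquad(n\ge n_0,\ y\in K\cap B(u,r)).$$
For these $y$, (H2) gives
$$\limsup_ng_n(y)\le\eta\|y-u\|-h(p,y,u-y)<\infty.\tag{3.2}$$

Suppose that (3.1) fails. By (3.2), there are $c>0$ and $n_1\ge n_0$ with $g_n(w)\le-2c$ for all $n\ge n_1$. The function $f=\sup_{n\ge n_1}g_n$ is convex and lower semicontinuous, and it is finite on $K\cap B(u,r)$ by (3.2). Hence
$$W=\{y\in K:f(y)\le-c\}$$
is closed and convex.

Given $y\in K$, choose $y'=w+\theta(y-w)\in B(u,r)$ with $\theta\in(0,1]$. For small $\tau>0$,
$$f(w+\tau(y'-w))\le-2c(1-\tau)+\tau f(y')\le-c.$$
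Thus $w\in\operatorname{core}_KW$. By regularity, there is $w_n\in W\cap S(p_n,u_n)$ for all large $n$. Sublinearity now gives
$$0\le h(p_n,u_n,w_n-u_n)+h(p_n,u_n,u_n-w_n)\le-c+\varepsilon_n,$$
which is false for large $n$. This proves (3.1).

Dividing (3.1) by $t$ gives $h(p,u+t(v-u),u-v)\le\eta\|v-u\|$ for all small $t>0$. Apply (H3) and let $\eta\downarrow0$ to obtain $h(p,u,u-v)\le0$. ∎

**Theorem 3.2.** *Assume (H1)–(H4), and let $S$ be regular at $p$. The problem is extended well-posed at $p$ if and only if*
$$T(\delta,\varepsilon)\ne\emptyset\ \ \forall\delta,\varepsilon>0,\qquad\operatorname{diam}T(\delta,\varepsilon)\to0\ \text{ as }(\delta,\varepsilon)\to(0,0).\tag{3.3}$$

*Proof.* Suppose that the problem is extended well-posed at $p$, with solution $u$. All the sets $T(\delta,\varepsilon)$ contain $u$. If their diameters did not tend to zero, we could select an approximating sequence bounded away from $u$, which is impossible.

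Conversely, assume (3.3). Approximating sequences exist, and each is Cauchy. By Lemma 3.1 its limit belongs to $T(p)$. Since $T(p)\subseteq T(\delta,\varepsilon)$ for all $\delta,\varepsilon>0$, the set $T(p)$ is a singleton. ∎

**Corollary 3.3.** *Assume (H1)–(H4), and let $S$ be lower semicontinuous. Suppose that, for every fixed point $u$ of $S(p,\cdot)$, the set $S(p,u)$ is a singleton or contains a polyhedral point of $K$. Then extended well-posedness at $p$ is equivalent to (3.3).*

*Proof.* Combine Lemma 2.5(ii) and Theorem 3.2. ∎

*Remark 1.* Applied to a constant sequence, the interior condition of [17] gives $\operatorname{int}S(u)\neq\emptyset$. Then $S(u)$ contains an interior point of $K$, so this condition is a special case of Corollary 3.3. The corollary requires nothing of the values of $S$ if, for example, $K$ is a Hilbert ball intersected with finitely many closed half-spaces. If $T(p)\neq\emptyset$ is assumed, as in [17, Theorem 3.1], the diameter criterion needs no hypotheses on $h$ or $S$: an approximating sequence and a solution eventually lie in the same set $T(\delta,\varepsilon)$.

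The following examples satisfy every assumption of [17, Theorem 3.2], with $S\equiv K$ and no parameter. In both, (3.3) holds and there is no solution.

**Example 3.1** (convexity cannot replace sublinearity). Let $K$ be the unit disc in $\mathbb R^2$. Put $\chi(0)=1$ and $\chi(x)=1-2x_1^2|x_2|/(x_1^4+x_2^2)$ for $x\neq0$. This function takes values in $[0,1]$ and is continuous along every line. Hence
$$h(x,\xi)=\langle x,\xi\rangle+\tfrac12\chi(x)\|\xi\|^2$$
is monotone, convex in $\xi$, and continuous along lines in $x$. Testing with $v=0$ gives $T(\delta,\varepsilon)\subseteq B(0,\sqrt\varepsilon)$. Small nonzero points with $x_2=x_1^2$ belong to $T(\delta,\varepsilon)$, but $h(0,-v)>0$ for $v\ne0$.

**Example 3.2** (the direction in (H3) matters). Let $K=[-1,1]$, and let $h(x,\xi)=f'(x;\xi)$ with $f(x)=x^2+\max\{x,0\}$. This bifunction is monotone and sublinear. The function $t\mapsto h(x+t(y-x),y-x)$ is continuous at $0^+$, which is the definition of hemicontinuity in [17]. However,
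$$\max_{v\in K}h(x,x-v)\ge1\ \ (x\ge0),\qquad\max_{v\in K}h(x,x-v)=2|x|(1+|x|)\ \ (x<0).$$

## 4. Characterizations of Extended Well-Posedness in the Generalized Sense

Let $\mu$ denote the Kuratowski measure of noncompactness. Thus $\mu(D)$ is the infimum of the numbers $\varepsilon>0$ for which $D$ has a finite cover by sets of diameter less than $\varepsilon$.

**Theorem 4.1.** *Assume (H1)–(H4), and let $S$ be regular at $p$. The following are equivalent, with limits taken as $(\delta,\varepsilon)\to(0,0)$:*

*(i) the problem is extended well-posed at $p$ in the generalized sense;*

*(ii) $T(p)$ is nonempty and compact, and $\sup_{u\in T(\delta,\varepsilon)}d(u,T(p))\to0$;*

*(iii) all the sets $T(\delta,\varepsilon)$ are nonempty, and $\mu(T(\delta,\varepsilon))\to0$.*

*Proof.* Assume (i). Every sequence in $T(p)$ is approximating, so $T(p)$ is compact. If the supremum in (ii) did not tend to zero, some approximating sequence would stay at a positive distance from $T(p)$. Hence (ii) holds.

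If (ii) holds, then $\mu(T(\delta,\varepsilon))\le2\sup_{u\in T(\delta,\varepsilon)}d(u,T(p))$, which gives (iii).

Assume (iii). Approximating sequences exist. Each has a tail in every $T(\delta,\varepsilon)$, so its range has measure of noncompactness zero. It therefore has a convergent subsequence, whose limit lies in $T(p)$ by Lemma 3.1. ∎

## 5. Conditions for Extended Well-Posedness

We first compare well-posedness with solvability in an arbitrary Banach space.

**Theorem 5.1.** *Assume (H1)–(H4), and suppose that:*

*(i) $S$ is regular at $p$;*

*(ii) if $p_n\to p$, $x_n\in K$ and $d(x_n,S(p_n,x_n))\to0$, then $\{x_n\}$ has a convergent subsequence.*

*Then the problem is extended well-posed at $p$ if and only if it has exactly one solution. It is extended well-posed at $p$ in the generalized sense if and only if it has a solution.*

*Proof.* Necessity is part of the definitions. By (ii) and Lemma 3.1, every subsequence of an approximating sequence has a further subsequence converging to a point of $T(p)$. If $T(p)$ is a singleton, the whole sequence therefore converges to it. ∎

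Assumption (ii) holds whenever the range of $S$ is relatively compact. The next theorem shows that, in $\mathbb R^N$, Corollary 3.3 admits every compact value of $S$ that can be admitted in general.

**Theorem 5.2.** *Let $K\subseteq\mathbb R^N$ be closed and convex. Let $C\subseteq K$ be a compact convex set that has at least two points and contains no polyhedral point of $K$. Then there are a point $a\in C$, an operator $A:K\to\mathbb R^N$ and maps $S_1,S_2:K\to2^K$ with the following properties, where $h(x,\xi)=\langle Ax,\xi\rangle$.*

*(i) $A$ is strongly monotone, and is Lipschitz on each polytope in $K$. In particular, it is hemicontinuous and $h$ satisfies (H1)–(H4).*

*(ii) Each $S_i$ has bounded range and nonempty compact convex values, and is Lipschitz for the Hausdorff distance. Moreover $S_i(a)=C$, and $S_i$ is regular at all its fixed points other than $a$.*

*(iii) The problem with constraint map $S_1$ satisfies (3.3) but has no solution.*

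*(iv) The problem with constraint map $S_2$ has exactly one solution but is not extended well-posed, even in the generalized sense.*

*Proof.* After a translation and a dilation, $0$ lies in the relative interior of $C$ and $\operatorname{diam}C=1$. Thus $C\subseteq B(0,1)$. Choose $a,b\in C$ with $\|b-a\|=1$, and put $\ell(x)=\langle x-a,b-a\rangle$. Since $\|c-a\|\le1$ and $\|c-b\|\le1$ for $c\in C$,
$$\tfrac12\|c-a\|^2\le\ell(c)\le1\qquad(c\in C).\tag{5.1}$$

*Step 1: the operator.* The cone $\Gamma=\operatorname{cone}K$ is not finitely generated and contains $L=\operatorname{span}C$. Take $H_j$ and $y_j$ from Lemma 2.6, and let $k_j\in K\cap B(0,1)$ be a positive multiple of $y_j$. Each point of $[k_j,k_{j+1}]$ is a positive multiple of a point of $[y_j,y_{j+1}]$. Hence $[k_j,k_{j+1}]\cap H_j=\emptyset$.

Define $\gamma:[0,1]\to K$ by $\gamma(0)=0$ and $\gamma(2^{-j})=2^{-j}k_j/16$, with affine interpolation on $I_j=[2^{-j-1},2^{-j}]$. Then $\gamma$ is Lipschitz with constant $3/16$, and
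$$\gamma(s)\in\frac{s}{16}\,[k_j,k_{j+1}]\qquad(s\in I_j).$$
The compact set $\gamma(I_j)$ misses the closed cone $H_j$. We can therefore choose $M_j>0$ such that $M_j\,d(\gamma(s),H_j)^2\ge16/s$ on $I_j$.

Let $\Pi_j$ be the Euclidean projection onto $H_j$, and define
$$Rx=\sum_{j\ge0}M_j(x-\Pi_jx)\quad(x\in\Gamma),\qquad Ax=x-b+Rx\quad(x\in K).$$
Each polytope in $\Gamma$ lies in some $H_j$, so only finitely many terms are nonzero on it. Each $I-\Pi_j$ is monotone and Lipschitz. This proves (i).

Since $H_j$ is a closed convex cone containing $L$, we have, for $x\in\Gamma$, $l\in L$ and $\lambda\ge0$,
$$R(\lambda x+l)=\lambda Rx,\qquad\langle Rx,l\rangle=0,\qquad\langle Rx,x\rangle=\sum_jM_j\,d(x,H_j)^2.\tag{5.2}$$
In particular, $\beta(s):=\langle R\gamma(s),\gamma(s)\rangle\ge16/s$ for $0<s\le1$.

*Step 2: the constraint maps.* For $c\in C$ and $s\in[0,1]$, let
$$\varphi_s(c)=\Big(1-\frac s8\Big)c+(1+\ell(c))\gamma(s).$$
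This map is affine in $c$, uniformly Lipschitz in $s$, and satisfies $\|\varphi_s(c)-c\|\le s/4$. Put
$$G_j=\operatorname{conv}(C\cup\{k_0,\dots,k_{j+1}\})\subseteq K\cap B(0,1).$$
For $s\ge2^{-j-1}$ we have $(1+\ell(c))\gamma(s)\in\frac s8G_j$, and hence $\varphi_s(C)\subseteq G_j$.

Let $\sigma(x)=\min\{1,\max\{0,\ell(x)\}\}$, $\omega_1(s)=1$ and $\omega_2(s)=1-s^2$. Define
$$S_i(x)=b+\omega_i(s)\big(\varphi_s(C)-b\big),\qquad s=\sigma(x).$$
These maps are Lipschitz, their values are nonempty compact convex subsets of $K\cap B(0,1)$, and $S_i(a)=C$. From now on we fix $i$ and write $\omega=\omega_i(s)$.

By (5.1), the only fixed point with $s=0$ is $a$. Let $u$ be a fixed point with $s=\sigma(u)>0$. If $\omega=0$, then $S_i(u)$ is a singleton. If $\omega>0$, choose $j$ with $2^{-j-1}<s$. Then $S_i(x)\subseteq G_j$ for $x$ near $u$. The origin is a polyhedral point of $G_j$, since $\operatorname{cone}G_j=L+\operatorname{cone}\{k_0,\dots,k_{j+1}\}$. The point $(1-\omega)b+\omega\varphi_s(0)$ of $S_i(u)$ lies in $tG_j$, where $t=1-\omega+\omega s/8<1$. It is therefore polyhedral for $G_j$ by Lemma 2.4(i). Lemma 2.5(ii) now proves (ii).

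We record two facts. First,
$$1-\omega+\omega s/2<s\qquad\text{if }s>0\text{ and }\omega>0.\tag{5.3}$$
This is clear for $i=1$. For $i=2$, the difference of the two sides is $s(1-s)^2/2$.

Second, let $x=b+\lambda(\varphi_s(c)-b)$ and $v=b+\omega(\varphi_s(c')-b)$, with $c,c'\in C$, $s>0$ and $0\le\lambda\le1$. Then (5.2) gives
$$\langle Rx,v-x\rangle=\lambda(1+\ell(c))\big[\omega(1+\ell(c'))-\lambda(1+\ell(c))\big]\beta(s).\tag{5.4}$$

*Step 3: the solutions.* Let $x$ be a solution and put $s=\sigma(x)$. If $s=0$, then $x=a$. This is impossible, because $b\in S_i(a)$ and $\langle Aa,a-b\rangle=1$.

Suppose that $s>0$ and $\omega>0$. Write $x=b+\omega(\varphi_s(c)-b)$ and test with $v=b+\omega(\varphi_s(a)-b)$. Both $\|x-b\|$ and $\|x-v\|$ are at most $2\omega$. By (5.4),
$$0\ge\langle Ax,x-v\rangle\ge-4\omega^2+\omega^2\ell(c)\beta(s).$$
Thus $\ell(c)\le s/4$, and so $\ell(\varphi_s(c))\le s/2$. By (5.3),
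$$s\le\ell(x)=1-\omega+\omega\,\ell(\varphi_s(c))<s,$$
a contradiction.

The remaining case is $\omega=0$, which means $i=2$, $s=1$ and $x=b$. This point is a solution, since $S_2(b)=\{b\}$. So the first problem has no solution, and the second has the unique solution $b$.

*Step 4: approximate solutions.* Let $0<s<1$. By (5.3), $\ell\big(b+\omega(\varphi_s(a)-b)\big)<s<\ell(b)$. Hence there is $\lambda\in(0,\omega)$ such that
$$x_s=b+\lambda(\varphi_s(a)-b)\in K\qquad\text{satisfies}\qquad\ell(x_s)=s.$$
Explicitly, $\lambda=(1-s)/(1-\ell(\varphi_s(a)))$. As $s\downarrow0$, we have $\lambda\to1$, $\omega\to1$, $x_s\to a$ and $d(x_s,S_i(x_s))\to0$.

Let $v=b+\omega(\varphi_s(c)-b)$ be any point of $S_i(x_s)$. By (5.4) and $\lambda<\omega$, for all small $s$, independently of $c$,
$$\langle Rx_s,v-x_s\rangle\ge\lambda\omega\,\ell(c)\beta(s)\ge\ell(c).$$
Also, uniformly in $c\in C$,
$$\langle x_s-b,v-x_s\rangle=\langle a-b,c-a\rangle+o(1)=-\ell(c)+o(1).$$
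Adding these gives $\sup_{v\in S_i(x_s)}\langle Ax_s,x_s-v\rangle\le o(1)$. Thus $\{x_{1/n}\}_{n\ge2}$ is an approximating sequence converging to $a$. Since $a\ne b$, this proves (iv).

For $i=1$, it also shows that every $T(\delta,\varepsilon)$ is nonempty. All approximating sequences are bounded, because $S_1$ has bounded range. A cluster point other than $a$ would be a solution, by (ii) and Lemma 3.1. Hence every approximating sequence converges to $a$. It follows that $\operatorname{diam}T(\delta,\varepsilon)\to0$, which proves (iii). ∎

We can now classify the domains. For $K\subseteq\mathbb R^N$, call a problem on $K$ *admissible* if $h$ satisfies (H1)–(H4) and $S$ is lower semicontinuous, with closed graph, nonempty convex values and bounded range. The last requirement is automatic for compact $K$.

**Theorem 5.3.** *For a nonempty closed convex set $K\subseteq\mathbb R^N$, the following are equivalent:*

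*(i) every non-extreme point of $K$ is polyhedral;*

*(ii) for every admissible problem and every $p$, extended well-posedness at $p$ is equivalent to unique solvability of $(\mathrm{QVI})_p$;*

*(iii) for every admissible problem and every $p$, extended well-posedness at $p$ is equivalent to (3.3);*

*(iv) every admissible problem with monotone $h$ is extended well-posed in the generalized sense at every $p$.*

*The equivalence remains true if (ii)–(iv) are restricted to parameter-free problems with a strongly monotone hemicontinuous operator and a Lipschitz constraint map.*

*Proof.* Assume (i). By Lemma 2.5(iii), every admissible $S$ is regular at every $p$. Theorems 5.1 and 3.2 give (ii) and (iii).

For (iv), by Theorem 5.1 it remains to prove that $T(p)\ne\emptyset$. We use the usual fixed point scheme and omit $p$ from the notation. Let $D\subseteq K$ be the closed convex hull of the range of $S$, which is compact. For $x\in D$, put
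$$\Phi(x)=\{u\in S(x):h(u,u-v)\le0\ \ \forall v\in S(x)\}.$$
Then
$$\Phi(x)=\bigcap_{w\in S(x)}\{u\in S(x):h(w,u-w)\le0\}.$$
The inclusion $\subseteq$ follows from $h(w,u-w)\le-h(u,w-u)\le h(u,u-w)$. The reverse inclusion follows from (H1) and (H3), on taking $w=u+t(v-u)$.

The sets in this intersection are compact and convex. If a convex combination $u=\sum_i\lambda_iw_i$ of points of $S(x)$ belonged to none of the sets indexed by the $w_i$, monotonicity would give $h(u,w_i-u)<0$ for all $i$. This would imply $h(u,0)<0$. So $\Phi(x)\ne\emptyset$ by the Knaster–Kuratowski–Mazurkiewicz lemma.

Now regard $x\in D$ as a parameter for the constraint map $(x,y)\mapsto S(x)$. This map is regular by Lemma 2.5(iii), so Lemma 3.1 shows that $\Phi$ has a closed graph. Kakutani's theorem gives a fixed point of $\Phi$, which is a solution.

Conversely, suppose that a non-extreme point $z$ of $K$ is not polyhedral. Choose a nondegenerate segment $C\subseteq K$ with midpoint $z$. By Lemma 2.4(i), $C$ contains no polyhedral point of $K$. Theorem 5.2 gives admissible problems of the restricted type that violate (ii), (iii) and (iv). ∎

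**Example 5.1.** Condition (i) holds for all polyhedra and all closed convex subsets of the plane. It also holds for the intersection of a polyhedron with a strictly convex body, since a non-extreme point of the intersection is interior to the body.

The operators covered need not be locally bounded. If $K$ is a disc with $0$ on its boundary, the construction of $R$ in Step 1, with $L=\{0\}$, gives a monotone hemicontinuous operator that is unbounded near $0$.

**Example 5.2.** Let $K=\{x\in\mathbb R^3:x_1^2+x_2^2\le1,\ |x_3|\le1\}$. The point $z=(1,0,0)$ is not extreme, and $\operatorname{cone}(K-z)$ is not closed, so $z$ is not polyhedral. The problems given by Theorem 5.2 satisfy all the assumptions of [17, Theorem 5.1 and Corollary 5.4], and the problem with $S_2$ contradicts both conclusions. By Theorem 5.3, three is the least dimension in which this can happen for inequalities defined by operators.
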